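# Threshold Functions with Small Spectral Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold element with large weights is easy to simulate with small weights when its $L_1$ spectral norm is small. Siu and Bruck showed that the norm is small for $COMPARISON$ and large for $MAJORITY$. Here we ask which linear threshold functions have small norm. We prove that every threshold function of $n$ variables with norm at most $M\ge2$ is computed by a decision tree of size $(nM)^{O(\log^2 M)}$ whose nodes only read a bit or *compare two bits*. Since the size of such a tree bounds the norm, this characterizes the norm up to a quasi-polynomial. The corresponding bound for arbitrary Boolean functions is exponential in $M$. We also show that a quasi-polynomial loss is unavoidable, and that no polynomial bound holds even if the tree may query arbitrary parities. Finally, we give a threshold function of norm $2^{\Omega(\sqrt n)}$ that is closely approximated by sparse polynomials. Thus the converse of the approximation lemma of Siu and Bruck fails for a single threshold element.

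## 1 Introduction

This work is motivated by the use of harmonic analysis to reduce the weights in threshold networks. Siu and Bruck [20], building on [4], showed that a Boolean function with polynomially bounded spectral norm is closely approximated by a sparse polynomial, and is therefore computable in two layers with small weights. They applied this to $COMPARISON$, and showed that it cannot be applied to $MAJORITY$. Two layers were later found to suffice for every threshold function, by a different method [10]. The two examples still leave a question that seems not to have been studied: Which threshold functions have small spectral norms? We show that, up to a quasi-polynomial, they are exactly those that can be evaluated in the manner of $COMPARISON$, by a small tree of bit comparisons.

**Linear Threshold Functions:** Boolean functions map $\{1,-1\}^n$ to $\{1,-1\}$. The class $LT_1$ consists of the functions
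$$f(X)=sgn\Big(w_0+\sum_{i=1}^n w_ix_i\Big),$$
where the weights are real and the argument of $sgn$ is never zero. A *minor* of $f$ is obtained by a sequence of substitutions $x_i=\pm1$ or $x_i=\pm x_j$. Every minor of an $LT_1$ function is in $LT_1$.

**Spectral Norm:** Every real or complex function on $\{1,-1\}^n$ has a unique expansion $g(X)=\sum_{\alpha\in\{0,1\}^n}a_\alpha X^\alpha$ in the monomials $X^\alpha=\prod_i x_i^{\alpha_i}$. Its *spectral norm* is $\|g\|=\sum_\alpha|a_\alpha|$. The norm is submultiplicative and does not increase on passing to a minor. If $|g|\le1$, then $\|g\|\le2^{n/2}$.

An *affine subspace* is a nonempty set defined by equations $X^\alpha=\pm1$. Equivalently, it is closed under coordinatewise products of an odd number of members. Its indicator function has norm 1. Logarithms are to base 2.

**Parity Trees and Pair Trees:** A *parity tree* [13] is a decision tree in which each node queries a monomial. We call it a *pair tree* if every query has the form $x_i$ or $x_ix_j$ with $i\ne j$. Let $size(f)$ and $size_2(f)$ be the least numbers of leaves in a parity tree and in a pair tree for $f$. The inputs that reach a leaf form an affine subspace, so
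$$\|f\|\le size(f)\le size_2(f).\tag{1}$$
For example, two $n$-bit numbers can be compared by querying $x_iy_i$ from the most significant position down, and reading $x_i$ at the first disagreement. This pair tree has $2n+1$ leaves.

Several partial converses of (1) are known. A Boolean function of norm $M$ is a signed sum of $\exp(M^{3+o(1)})$ indicators of subspaces [12, 17], and has a parity tree of size $2^{M^2}n^{2M}$ [19]. Neither bound says anything when $M$ is as large as $n$. In general no useful bound on tree size holds in that range, since there are functions of polynomial norm whose parity trees have size $2^{n^{\Omega(1)}}$ [6]. The norm is understood for symmetric functions [1], but these include only the threshold functions with equal weights. The *depth* of a parity tree does not distinguish among threshold functions, since it is always linear in the number of relevant variables [14].

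**Main Results:** We prove that $size_2(f)\le(nM)^{O(\log^2M)}$ for every $f\in LT_1$ of norm at most $M\ge2$, whatever its weights. The tree can be constructed from the weights in comparable time (Theorem 1). In particular, polynomial norm implies size $2^{O(\log^3n)}$. We then show that size $2^{(\log n)^{9/8-o(1)}}$ can be necessary, and that general parity trees can also require superpolynomial size (Theorem 2).

Lastly we consider approximation. For symmetric functions, approximation reduces the logarithm of the norm by at most a logarithmic factor [2]. For general functions, exponential gaps between the exact and approximate norms were found in [7, 11]. We show that such a gap already occurs in $LT_1$ (Theorem 3).

## 2 Main Results

**Weights of a function with small norm:** We first show that a linear form with many large coefficients cannot have thresholds of small norm throughout its range.

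**Lemma 1** *There is an absolute constant $c>0$ with the following property. Let $u(X)=\sum_{i=1}^m v_ix_i$, where $m\ge1$ and all $v_i\ge\delta>0$. Let $W=\sum_iv_i$ and $M\ge1$. Suppose that for every $\theta\in[-W,W]$ there is a $\theta'$ with $|\theta-\theta'|\le\delta$ and $\|sgn(u-\theta')\|\le M$. Then*
$$2^{cm}\le 3WM/\delta .$$

**Proof:** The function $\psi(s)=-\log\max(|\cos s|,|\sin s|)$ is continuous, has period $\pi/2$, and is positive on $(0,\pi/2)$. Hence
$$c=\inf_{T\ge1/4}\frac1T\int_0^T\psi(s)\,ds>0 .$$
For $\tau$ uniform in $[0,1/(4\delta)]$, each $\psi(\tau v_i)$ has mean at least $c$. Fix a $\tau$ in this interval with $\sum_i\psi(\tau v_i)\ge cm$. Then every spectral coefficient of
$$\varphi(X)=e^{\mathrm i\tau u(X)}=\prod_i(\cos\tau v_i+\mathrm i\,x_i\sin\tau v_i)$$
has magnitude at most $2^{-cm}$.

Since $|u|\le W$, direct integration gives
$$\varphi=\cos\tau W+\frac{\mathrm i\tau}{2}\int_{-W}^{W}e^{\mathrm i\tau\theta}\,sgn(u-\theta)\,d\theta .$$
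Let $g$ be the result of replacing $sgn(u-\theta)$ by $sgn(u-\theta')$ in this integral. There are only finitely many such functions, so the replacement can be chosen piecewise constant in $\theta$. We have $\|g\|\le1+\tau WM$.

At a given $X$, the integrand changes only when $|\theta-u(X)|\le\delta$, and then by at most 2. Hence $|g-\varphi|\le2\tau\delta\le1/2$. Averaging over all $X$,
$$\frac12\le\big|\mathbf E[g\bar\varphi]\big|\le2^{-cm}\|g\|\le 2^{-cm}\Big(1+\frac{WM}{4\delta}\Big).$$
The lemma follows because $WM/\delta\ge1$. ∎

As in [18], we split the variables into a *head*, which carries the largest weights, and a *tail*.

**Lemma 2** *Let $f\in LT_1$ have weights $w_1\ge\dots\ge w_n\ge0$ and constant term $w_0$. Let $h<n$ be a positive multiple of 8, and let $t=\sum_{i>h}w_i$. If*
$$w_0^2+w_1^2+\dots+w_h^2<t^2,\tag{2}$$
*then $\|f\|\ge2^{ch/8}/(3h^2)$.*

**Proof:** Put $\delta=w_{h+1}$, which is positive by (2). We use the following observation.

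$(*)$ Suppose that some nonnegative *coarse* weights have total $H$, and some nonnegative *fine* weights have total $t'$. If each coarse weight is at most $t'$ and each fine weight is at most $\delta$, then every $\theta$ with $|\theta|\le H+t'$ is within $\delta$ of a signed sum of all these weights.

Indeed, changing the coarse signs one at a time moves their sum from $-H$ to $H$ in steps of at most $2t'$. So some coarse sum is within $t'$ of $\theta$. In the same way, some fine sum is within $\delta$ of the remainder.

*Case 1: $t\le h\delta$.* Let $u=\sum_{h/2<i\le h}w_ix_i$. By (2), $|w_0|$ and all head weights are less than $t$. So the total weight $W$ of $u$ is at most $h^2\delta$. Take $w_1,\dots,w_{h/2}$ as the coarse weights and the tail as the fine weights. Then $H\ge W$, and $|\theta+w_0|\le H+t$ for every $\theta\in[-W,W]$.

By $(*)$ applied to $-(\theta+w_0)$, the variables outside $u$ can be fixed so that $f$ becomes $sgn(u-\theta')$ with $|\theta-\theta'|\le\delta$. Now apply Lemma 1 with $m=h/2$ and $M=\|f\|$.

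*Case 2: $t>h\delta$.* Greedily form $h/8$ disjoint groups of tail variables, each of total weight in $[\delta,2\delta)$. Identify the variables within each group, and let $u$ be the resulting form in $h/8$ variables. Its total weight satisfies $W\le h\delta/4<t/4$.

The rest of the tail supplies the fine weights, with total $t'=t-W>3t/4$. Take $w_2,\dots,w_h$ as the coarse weights. By (2), each is less than $t/\sqrt2<t'$. Their total is $H\ge(h-1)\delta\ge2W$. Fix $x_1$ so that $w_0'=w_0+w_1x_1$ satisfies $|w_0'|\le\max(|w_0|,w_1)<t$. For $|\theta|\le W$ we then have
$$|\theta+w_0'|\le W+t=2W+t'\le H+t'.$$
So $(*)$ and Lemma 1 apply as before, now with $m=h/8$. ∎

**Assignments that preserve the norm:** Let $\nu(g)=\sum_{\alpha\ne0}|a_\alpha|$ be the norm of $g$ without its constant term. This quantity also does not increase on passing to a minor. A constant function has $\nu=0$. A nonconstant Boolean function has $\nu\ge1$, since both $1$ and $-1$ lie within $\nu$ of its constant term.

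For $Y\in\{1,-1\}^h$, let $g_Y$ be the function obtained by fixing the first $h$ variables to $Y$. The next lemma holds for every real function $g$. It is a variant of the classical fact that the points where a positive definite function is nearly maximal are nearly closed under the group operation.

**Lemma 3** *If $k$ is odd and $Y$ is the coordinatewise product of $Y_1,\dots,Y_k$, then*
$$\nu(g)-\nu(g_Y)\le\sum_{l=1}^k\big(\nu(g)-\nu(g_{Y_l})\big).$$

**Proof:** First consider any real function $G(Y)=\sum_\alpha b_\alpha Y^\alpha$. Choose signs $\sigma_l$ with $\sigma_lG(Y_l)=|G(Y_l)|$. For $b_\alpha\neq0$, put $e_{\alpha,l}=\sigma_l\,sgn(b_\alpha)\,Y_l^\alpha$. Then
$$\|G\|-|G(Y_l)|=\sum_\alpha|b_\alpha|(1-e_{\alpha,l}).$$
Since $k$ is odd, $\prod_le_{\alpha,l}=\sigma\,sgn(b_\alpha)\,Y^\alpha$, where $\sigma=\prod_l\sigma_l$. Any signs $e_l$ satisfy $1-\prod_le_l\le\sum_l(1-e_l)$. Therefore
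$$\|G\|-|G(Y)|\le\|G\|-\sigma G(Y)\le\sum_l\big(\|G\|-|G(Y_l)|\big).\tag{3}$$

Now write $g(Y,Z)=\sum_\beta G_\beta(Y)Z^\beta$, and let $A=\sum_{\beta\ne0}\|G_\beta\|$. We have $\nu(g_Y)=\sum_{\beta\ne0}|G_\beta(Y)|$. Summing (3) over $\beta\neq0$ gives
$$A-\nu(g_Y)\le\sum_l\big(A-\nu(g_{Y_l})\big).$$
Since $A\le\nu(g)$ and $k\ge1$, the inequality remains true with $\nu(g)$ in place of $A$. ∎

Given $M\ge2$, let $h$ be the least positive multiple of 8 with $2^{ch/8}>3h^2M$. Thus $h=O(\log M)$. Put $\rho=1+1/h$. The last two lemmas together show that the assignments to the head which nearly preserve the norm all agree on some query.

**Lemma 4** *Let $g\in LT_1$ have more than $h$ variables, listed in order of decreasing absolute weight, and let $\|g\|\le M$. Then some query $x_i$ or $x_ix_j$, with $i,j\le h$ and $i\ne j$, is constant on the set*
$$\mathcal Y=\{Y\in\{1,-1\}^h:\ \nu(g_Y)>\nu(g)/\rho\}.$$

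**Proof:** By negating variables we may assume that $w_1,w_2,\ldots$ are nonnegative. We may also assume that $\mathcal Y$ is nonempty. Let $U$ be the smallest affine subspace containing $\mathcal Y$. Each $Y\in U$ is a product of an odd number of members of $\mathcal Y$, and at most $h+1$ members are needed. Each such member $Y_l$ has $\nu(g)-\nu(g_{Y_l})<\nu(g)/(h+1)$.

By Lemma 3, $\nu(g_Y)>0$, so $g_Y$ is not constant. With $t=\sum_{i>h}w_i$, this means that
$$\Big|w_0+\sum_{i\le h}w_iy_i\Big|<t\qquad\text{for all }Y\in U.\tag{4}$$

Suppose that no query is constant on $\mathcal Y$. A monomial that is not constant on an affine subspace has mean zero there. So all the $y_i$ and $y_iy_j$ have mean zero on $U$. Averaging the square of (4) over $U$ now gives (2). By Lemma 2, $\|g\|>M$, a contradiction. ∎

We can now prove the main theorem. As in [19], one branch of each query reduces the number of variables and the other reduces the norm. The reduction in the norm is additive there, while Lemma 4 makes it multiplicative. The search for the query follows the pattern of [8].

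**Theorem 1** *Let $f\in LT_1$ have $n$ variables, and let $M=\max(2,\|f\|)$. Then*
$$size_2(f)\le(nM)^{O(\log^2M)}.$$
*Given integer weights for $f$, a deterministic algorithm constructs such a tree in time $(nM)^{O(\log^2M)}$ times a polynomial in the length of the input.*

**Proof:** For a minor $g$ of $f$ and an integer $r\ge0$, the procedure $Build(g,r)$ either returns a pair tree for $g$ or fails.

1. If $g$ is constant, return a leaf. Otherwise, if $r=0$, fail.
2. If $g$ has at most $h$ variables, return the tree that reads them all.
3. Sort the variables by decreasing absolute weight, and run $Build(g_Y,r-1)$ for all $Y\in\{1,-1\}^h$. Let $\mathcal F$ be the set of $Y$ for which it fails.
4. Find a query $Q$ on the head and a sign $\sigma$ such that $Q=\sigma$ throughout $\mathcal F$. If there is none, fail.
5. Return the tree that first asks $Q$. On the branch $Q=-\sigma$, read the rest of the head and use the trees from step 3. On the branch $Q=\sigma$, use $Build(g',r)$, where $g'$ is the minor defined by $Q=\sigma$. Fail if this call fails.

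Any tree that is returned computes $g$. We claim that the procedure succeeds whenever $\nu(g)<\rho^r$, and prove this by induction on the number of variables.

If $r=0$, then $\nu(g)<1$ and $g$ is constant. Otherwise, suppose that step 3 is reached. By induction, every $Y\in\mathcal F$ has $\nu(g_Y)\ge\rho^{r-1}>\nu(g)/\rho$. So $\mathcal F\subseteq\mathcal Y$, and step 4 succeeds by Lemma 4. The minor $g'$ has fewer variables and $\nu(g')\le\nu(g)$, so step 5 succeeds too.

Since $\rho^h\ge2$, the call $Build(f,r)$ succeeds for $r=\lfloor h\log M\rfloor+1=O(\log^2M)$.

A chain of calls with the same parameter has length at most $n$. Each call in it starts at most $2^h$ chains with the parameter reduced by one. The total number of calls is therefore at most $(n2^h)^{r+1}$. Every leaf is created in step 1 or 2, and one call creates at most $2^h$ leaves. This gives the bound on the size.

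The weights of a minor are signed sums of the original weights, and a minor is constant exactly when $|w_0|>\sum_{i\ge1}|w_i|$. So each call takes time polynomial in $2^h$ and the input length. If $M$ is not known, try the values $2,4,8,\dots$ in turn. The bound on the number of calls holds whether or not an attempt succeeds. ∎

**Corollary 1** *A family of $LT_1$ functions has spectral norm $2^{(\log n)^{O(1)}}$ if and only if it has pair trees of size $2^{(\log n)^{O(1)}}$. For such a family, the number of solutions of $w_0+\sum_iw_ix_i>0$ can be computed exactly from integer weights in deterministic quasi-polynomial time.*

**Proof:** Combine (1) with Theorem 1. To count the solutions, add the sizes of the affine subspaces at the leaves labelled 1. ∎

**Lower bounds on the size of the tree:** We next show that the loss in Theorem 1 cannot be made polynomial. Unions of subspaces that are hard for parity trees were studied in [5]. Our task is to place such a union inside a single threshold element while keeping the norm small.

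Let $A_1,\dots,A_L$, with $L\ge4$, be subspaces of $\mathbb F_2^m$ such that the sum of any four is direct. Put $b=2^m$. We regard a block of $b$ variables as a function $Z:\mathbb F_2^m\to\{1,-1\}$, with coefficients
$$\hat Z(\alpha)=\frac1b\sum_\xi Z(\xi)(-1)^{\alpha\cdot\xi}.$$
Let $V_a$ be the set of blocks for which $\hat Z$ is supported in $A_a$. These are the functions that are constant on the cosets of $A_a^\perp$, so $V_a$ is defined by equalities between variables. Let $V=\bigcup_aV_a$.

**Lemma 5** *There is an $LT_1$ function $f(Z_1,\dots,Z_b,z)$ of $b^2+1$ variables, with $\|f\|\le(8L)^b$, whose value depends on $z$ exactly when all the blocks $Z_j$ are in $V$.*

**Proof:** We first show that $Z\in V$ whenever $\hat Z$ is supported in $A=\bigcup_aA_a$. Otherwise the support contains nonzero vectors $\alpha\in A_a$ and $\alpha'\in A_{a'}$ with $a\ne a'$. Because sums of four subspaces are direct, the only way to write $\alpha+\alpha'$ as $\beta+\beta'$ with $\beta,\beta'\in A$ is $\{\beta,\beta'\}=\{\alpha,\alpha'\}$. So the coefficient of $Z^2$ at $\alpha+\alpha'\neq0$ is $2\hat Z(\alpha)\hat Z(\alpha')\ne0$. This contradicts $Z^2=1$.

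Hence $V$ is the common zero set of the linear forms $b\hat Z(\alpha)$, $\alpha\notin A$. These take integer values in $[-b,b]$. Multiplying them by distinct powers of $2b+1$ and adding gives one integer linear form $\ell(Z)$ with zero set $V$. For a sufficiently large integer $R$, and with the convention $sgn(0)=0$, define
$$f=sgn\Big(z+\sum_{j=1}^bR^{\,b+1-j}\ell(Z_j)\Big)=\sum_{j=1}^b sgn(\ell(Z_j))\prod_{i<j}\mathbf 1_V(Z_i)+z\prod_{i\le b}\mathbf 1_V(Z_i).$$

Any two of the $V_a$ meet in the subspace $V_0$ of constant blocks. So $\mathbf 1_V=\sum_a\mathbf 1_{V_a}-(L-1)\mathbf 1_{V_0}$ has norm at most $2L$. It follows that $\|f\|\le(b+1)2^{b/2}(2L)^b\le(8L)^b$. ∎

The following adversary argument is in the style of [16]. We use additive notation, in which a query is a linear functional over $\mathbb F_2$.

**Lemma 6** *Let $B$ be a union of subspaces $B_a$ of $E=\mathbb F_2^d$, and let $s\ge1$ be an integer with $|B|<2^{d-s}$. Suppose that any set of at most $s$ independent functionals remains independent on some $B_a$. Then every parity tree that decides membership in $B^k\subseteq E^k$ has at least $2^{ks}$ leaves.*

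*If each $B_a$ is defined by equalities between coordinates, then for pair trees the hypothesis is needed only for sets of functionals that together involve at most $2s$ coordinates.*

**Proof:** We walk down the tree and maintain a space $D=D_1\times\dots\times D_k$ on which the answers so far are consistent. Each block is either *open*, with $D_j=E$, or *closed*, with $D_j$ equal to some $B_a$. Initially all blocks are open.

Let $\Lambda$ be the span of the queries so far, viewed as functionals on $D$. Let $\Lambda_j$ consist of the components in block $j$ of those members of $\Lambda$ that involve no later block. Lifting a basis of each $\Lambda_j$ gives an echelon basis of $\Lambda$. In particular $\dim\Lambda=\sum_j\dim\Lambda_j$.

If the next query lies in $\Lambda$, we give the forced answer. Otherwise both answers are consistent, and we have a *free choice*. In that case exactly one $\dim\Lambda_j$ increases by one. If an open block reaches $\dim\Lambda_j=s$, we close it, choosing a $B_a$ on which a basis of $\Lambda_j$ remains independent. The echelon basis then remains in echelon form. So the answers remain consistent and no dimension changes.

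Suppose that some block is still open at a leaf. We can solve the equations of the echelon basis one block at a time, in increasing order. In an open block the solutions form an affine subspace of codimension less than $s$. This subspace meets $B$ by hypothesis, and it is too large to lie inside $B$. So the leaf is reached both by a member and by a nonmember of $B^k$, which is impossible.

Every walk therefore makes at least $ks$ free choices. Different choices lead to different leaves, so there are at least $2^{ks}$ leaves.

In a pair tree, every query involves at most two coordinates of $D$, where a closed block has one coordinate for each class of equal variables. Gaussian elimination preserves this property. So in an open block, $\Lambda_j$ has a basis that involves at most $2s$ coordinates in all. ∎

**Theorem 2** *Each of the following holds for infinitely many $n$.*

*(a) Some $f\in LT_1$ of $n$ variables has $\|f\|\le n$ and $size_2(f)\ge2^{(\log n)^{9/8-o(1)}}$.*

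*(b) Some $f\in LT_1$ of $n$ variables has $\|f\|\le n$ and $size(f)\ge n^{\Omega(\log\log n/\log\log\log n)}$.*

**Proof:** We take the function of Lemma 5 and add variables of weight zero until $n=(8L)^b$. Suppose that $f$ has a tree with $T$ leaves. Running it once with $z=1$ and once with $z=-1$ gives a tree of the same kind for membership in $V^b$, with at most $T^2$ leaves.

(a) Let $q$ be a large power of 2. Identify $\mathbb F_2^m$ with the polynomials $\xi$ of degree at most 3 over $\mathbb F_q$, so that $b=q^4$. For $a\in\mathbb F_q$, let $A_a$ consist of the $\mathbb F_2$-linear functionals that depend only on $\xi(a)$. Thus $L=q$. By interpolation, the sum of any four $A_a$ is direct. The set $V_a$ consists of the blocks for which $Z(\xi)$ depends only on $\xi(a)$.

Let $s=\lfloor\sqrt{q/6}\rfloor$. Two distinct polynomials agree at no more than three points, and $3\binom{2s}{2}<q$. So any $2s$ polynomials take distinct values at some $a$, and the corresponding variables are unconstrained on $V_a$. Also $|V|\le q2^q<2^{b-s}$.

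Lemma 6, with $B=V$ and $k=b$, gives $size_2(f)\ge2^{bs/2}=2^{\Omega(q^{9/2})}$. Since $\log n=q^4\log(8q)$, this proves (a).

(b) Let $r$ be large and even, and put $m=5r$, $L=6r$ and $s=r/2$. As in [5], we use random subspaces. Let each $A_a$ be the span of $r$ independent uniform vectors. The probability that some sum of four is not direct is at most $L^42^{-r}$.

A fixed space of functionals of dimension at most $s$ has a nonzero member vanishing on $A_a$ with probability at most $2^{s-r}$. This happens for all $a$ with probability at most $2^{-3r^2}$. There are at most $2^{ms}=2^{5r^2/2}$ such spaces. Also $A=\bigcup_aA_a$ has at most $6r2^r<2^{m-s}$ members. So we can fix subspaces that satisfy the requirement of Lemma 5, and also the hypothesis of Lemma 6 with $B=A$.

Restrict each block to the form $Z_j(\xi)=(-1)^{v_j\cdot\xi}$ with $v_j\in\mathbb F_2^m$. Every parity query becomes a linear functional of $(v_1,\dots,v_b)$, and $Z_j\in V$ exactly when $v_j\in A$. Lemma 6 gives $size(f)\ge2^{br/4}$. Since $\log n=b\log(48r)$ and $r=\Theta(\log\log n)$, this proves (b). ∎

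**Approximation by sparse polynomials:** The approximation lemma of [20] shows that a function of polynomially bounded norm has approximations of the form given in the next theorem. Its two basic examples suggest that the converse might hold in $LT_1$. We show that it does not.

**Theorem 3** *There is an explicit family of $LT_1$ functions $f$ with $\|f\|\ge2^{\Omega(\sqrt n)}$ and the following property. For every fixed $k>0$ there is a polynomial*
$$F(X)=\frac1N\sum_{\alpha\in S}w_\alpha X^\alpha\quad\text{with}\quad|F(X)-f(X)|\le n^{-k}\ \text{ for all }X,$$
*where $N$ and the $w_\alpha$ are integers, and $N$, $|w_\alpha|$ and $|S|$ are polynomially bounded.*

The gap comes from matrices of rank one, as in [11]. The new point is that a single threshold element can check all the entries of such a matrix, because a product of two bits is the carry of their sum. The approximation combines the quadratic consistency test of [3] with the noisy search that Nisan [15] used for $COMPARISON$.

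**Proof:** It is convenient to use variables $a_i,b_j,p_{ij},q_{ij}\in\{0,1\}$ for $1\le i,j\le m$, and one variable $z\in\{1,-1\}$. Thus $n=2m^2+2m+1$. Let
$$E_{ij}=a_i+b_j-p_{ij}-2q_{ij}.$$
Then $|E_{ij}|\le3$, and $E_{ij}=0$ exactly when $p_{ij}=a_i\oplus b_j$ and $q_{ij}=a_ib_j$. List these forms row by row as $E_1,\dots,E_{m^2}$, and define
$$f=sgn\Big(z+2\sum_{l=1}^{m^2}4^{m^2-l}E_l\Big).$$
The value of $f$ is the sign of the first nonzero $E_l$, or $z$ if there is none.

*The norm.* Let $\chi=(f|_{z=1}-f|_{z=-1})/2$. This is the indicator that all the $E_{ij}$ vanish, and $\|\chi\|\le\|f\|$. Averaging over uniform matrices $\Delta,\Gamma\in\mathbb F_2^{m\times m}$,
$$\chi=\mathbf E_{\Delta,\Gamma}\Big[(-1)^{\sum\Delta_{ij}(p_{ij}+a_i+b_j)+\sum\Gamma_{ij}q_{ij}}\;(-1)^{a^T\Gamma b}\Big].$$
Different pairs $(\Delta,\Gamma)$ give different monomials in the variables $p,q$, so their contributions to the norm add.

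An invertible linear change of variables permutes the spectral coefficients. Such a change turns $a^T\Gamma b$ into a sum of $rank(\Gamma)$ products of disjoint pairs of variables. As $(-1)^{a_1b_1}$ has norm 2, we get $\|(-1)^{a^T\Gamma b}\|=2^{rank(\Gamma)}$. A random $\Gamma$ is invertible with probability greater than $1/4$. Hence
$$\|f\|\ge\mathbf E\,2^{rank(\Gamma)}\ge2^{m-2}.$$

*The approximation.* We first give a test of whether $E_{ij}=0$ throughout a rectangle $I\times J$. Choose uniform subsets $I'\subseteq I$ and $J'\subseteq J$, and query the four parities
$$\bar a=\bigoplus_{I'}a_i,\qquad\bar b=\bigoplus_{J'}b_j,\qquad\bar p=\bigoplus_{I'\times J'}p_{ij},\qquad\bar q=\bigoplus_{I'\times J'}q_{ij}.$$
Check that $\bar p\equiv|J'|\bar a+|I'|\bar b$ and $\bar q\equiv\bar a\bar b$ modulo 2. The two checks evaluate the bilinear forms with matrices $(p_{ij}\oplus a_i\oplus b_j)$ and $(q_{ij}\oplus a_ib_j)$ at a random pair of vectors. Both checks pass if all the $E_{ij}$ in the rectangle vanish. Otherwise one fails with probability at least $1/4$.

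Let $l^*$ be the index of the first nonzero $E_l$, with $l^*=m^2+1$ if there is none. The first $l$ positions form a union of at most two rectangles. Repeating the test four times on each, we can answer the question "is $l^*\le l$?" with $O(1)$ parity queries and error probability less than $1/3$.

We now use noisy binary search [9], in the following form. If each such question is answered with error probability at most $1/3$, using fresh randomness, then an unknown element of $\{1,\dots,K\}$ can be found with error probability at most $\varepsilon$ by $O(\log(K/\varepsilon))$ questions.

Once $l^*$ is known, at most four more queries determine $f$. Take $\varepsilon=n^{-k}/4$, and let $G(X)$ be the expected output of this procedure. Then $|G-f|\le n^{-k}/2$. Since $G$ is an average of parity trees of depth $d=O(\log n)$, we have $\|G\|\le2^d$ by (1).

Finally we sample monomials, as in [4]. Write $G=\sum_\alpha g_\alpha X^\alpha$. Let a random term equal $2^d\,sgn(g_\alpha)X^\alpha$ with probability $|g_\alpha|/2^d$, and zero with the remaining probability. Let $F$ be the average of $N=O(4^dn^{2k+1})$ independent terms. By Hoeffding's inequality and a union bound over the $2^n$ inputs, some choice of terms gives $|F-G|\le n^{-k}/2$ everywhere. This $F$ has the required form. ∎

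## 3 Concluding Remarks

Our results show that, up to a quasi-polynomial, a threshold function has small spectral norm for only one reason: it has a small tree of bit comparisons. The characterization is not exact at the polynomial level, and by Theorem 2 no characterization by the size of parity trees can be. By Theorem 3 and (1), it also does not extend to functions that merely have sparse approximations.

Three quantitative questions remain. For threshold functions of polynomial norm, the worst-case value of $\log size_2(f)$ lies between $(\log n)^{9/8-o(1)}$ and $O(\log^3n)$, and we do not know the correct exponent. We also do not know whether every such function is a signed sum of polynomially many indicators of affine subspaces, which would give an exact characterization. Finally, it would be interesting to know whether the bound $2^{\Omega(\sqrt n)}$ in Theorem 3 can be raised to $2^{\Omega(n)}$.

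## References

[1] A. Ada, O. Fawzi, and H. Hatami. Spectral Norm of Symmetric Functions. *Proc. APPROX-RANDOM*, 2012. arXiv:1205.5282.

[2] A. Ada, O. Fawzi, and R. Kulkarni. On the Spectral Properties of Symmetric Functions. arXiv:1704.03176, 2017.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof Verification and the Hardness of Approximation Problems. *J. ACM*, 45(3), 1998.

[4] J. Bruck and R. Smolensky. Polynomial Threshold Functions, $AC^0$ Functions, and Spectral Norms. *SIAM J. Comput.*, 21(1), 1992.

[5] A. Chattopadhyay, A. Garg, and S. Sherif. Towards Stronger Counterexamples to the Log-Approximate-Rank Conjecture. arXiv:2009.02717, 2020.

[6] A. Chattopadhyay, N. S. Mande, and S. Sherif. The Log-Approximate-Rank Conjecture Is False. *J. ACM*, 67(4), 2020.

[7] T.-M. Cheung, H. Hatami, K. Hosseini, A. Nikolov, T. Pitassi, and M. Shirley. A Lower Bound on the Trace Norm of Boolean Matrices and Its Applications. *Proc. ITCS*, 2025.

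[8] A. Ehrenfeucht and D. Haussler. Learning Decision Trees from Random Examples. *Information and Computation*, 82(3), 1989.

[9] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with Noisy Information. *SIAM J. Comput.*, 23(5), 1994.

[10] M. Goldmann, J. Håstad, and A. Razborov. Majority Gates vs. General Weighted Threshold Gates. *Computational Complexity*, 2, 1992.

[11] M. Göös, N. Harms, and A. Riazanov. Equality is Far Weaker than Constant-Cost Communication. arXiv:2507.11162, 2025.

[12] B. Green and T. Sanders. Boolean Functions with Small Spectral Norm. *Geom. Funct. Anal.*, 18, 2008.

[13] E. Kushilevitz and Y. Mansour. Learning Decision Trees Using the Fourier Spectrum. *SIAM J. Comput.*, 22(6), 1993.

[14] A. Montanaro and T. Osborne. On the Communication Complexity of XOR Functions. arXiv:0909.3392, 2009.

[15] N. Nisan. The Communication Complexity of Threshold Gates. In *Combinatorics, Paul Erdős is Eighty*, Vol. 1, 1993.

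[16] P. Pudlák and R. Impagliazzo. A Lower Bound for DLL Algorithms for $k$-SAT. *Proc. SODA*, 2000.

[17] T. Sanders. Boolean Functions with Small Spectral Norm, Revisited. arXiv:1804.04050, 2018.

[18] R. A. Servedio. Every Linear Threshold Function Has a Low-Weight Approximator. *Computational Complexity*, 16, 2007.

[19] A. Shpilka, A. Tal, and B. L. Volk. On the Structure of Boolean Functions with Small Spectral Norm. arXiv:1304.0371, 2013.

[20] K.-Y. Siu and J. Bruck. Neural Computing with Small Weights. *Advances in Neural Information Processing Systems*, 4:944–949, 1991.
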